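\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Viol}{\operatorname{Viol}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\fat}{\operatorname{fat}}

\title{One Demonstration per Task: The Sample Complexity of Constraint Transfer in Inverse Constrained Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

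\begin{abstract}
Inverse Constrained Reinforcement Learning (ICRL) learns constraints from an expert so that an agent can obey them on tasks the expert never demonstrated. We determine when this is possible and how many demonstrations it takes. The learner sees one trajectory from each of $n$ random tasks, which may differ in rewards, budgets and dynamics. It must match the expert's reward on new tasks and keep its mean budget overrun below $\eps$, with no credit for budget left unused on other tasks. For cost classes of pseudo-dimension $d$ and known dynamics, the minimax sample complexity is $\Theta((d\log(1/\eps)+\log(1/\delta))/\eps^2)$. It is independent of the state space, the action space and, for normalized returns, the horizon, and the expert need not be optimal. More generally, for every cost class that includes known harmless and harmful outcomes, the fat-shattering dimension determines the sample complexity up to logarithms and a constant change of scale. If the expert is optimal and the tasks have Slater margin $\zeta$, controlling regret task by task as well takes $\widetilde\Theta(d/\eps^2+d/(\eps\zeta))$ demonstrations. Unknown dynamics from a family of $K$ models add $\Theta(\eps^{-2}\log K)$ demonstrations and require no exploration. In contrast, recovering a set of costs and planning under it can require exponentially more demonstrations.
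\end{abstract}

\section{Introduction}
An agent trained by Constrained Reinforcement Learning (CRL) maximizes reward while keeping an expected cost within a budget. The cost is often hard to write down. Inverse Constrained Reinforcement Learning (ICRL) learns it from an expert who already respects it \citep{scobee,malik}. The attraction of learning a constraint is reuse: the same rule should keep the agent safe when its goal and surroundings change.

\citet{yue} gave ICRL a sample complexity theory. For one tabular task and an optimal expert who can be queried at visited states, their algorithms explore the environment and recover the set of costs that explain the expert. They left open how to scale to large state spaces, whether the learned constraints transfer to other environments, what can be done with offline or merely safe experts, what is gained by restricting the class of costs, and what the lower bounds are. We treat these as parts of one question.
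\begin{quote}
\emph{For which cost classes, and with how many demonstrations, can an agent learn to be safe and effective on a task it has never seen?}
\end{quote}

The main difficulty is that a budget applies to each task separately. Overspending in one environment is not repaired by underspending in another. A single trajectory, however, says almost nothing about the expert's expected cost on its task, and a task may never recur. Even when the cost is known, the data need not reveal whether the expert is safe (Section~\ref{sec:criterion}).

This paper answers the question with an algorithm, Batch Equilibrium Transfer (BET), and with lower bounds.
\begin{enumerate}
\item \textbf{A characterization.} Constraint transfer is possible exactly when the cost class has finite fat-shattering dimension at every scale, and its sample complexity is $\widetilde\Theta(\fat_{\Theta(\eps)}/\eps^2)$ (Theorems~\ref{thm:upper} and~\ref{thm:every}). The same condition governs learning the cost from noisy \emph{labels} \citep{blw}. The lower bound applies to every class, once outcomes of known cost $0$ and $1$ are adjoined.
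\item \textbf{The exact minimax rate.} For pseudo-dimension $d$ and $K$ candidate models of the dynamics, the rate is $\Theta((d\log(1/\eps)+\log K+\log(1/\delta))/\eps^2)$ (Theorem~\ref{thm:minimax}). The upper bound needs no policy class, no coverage condition and no interaction with the environment. If the expert is unsafe, BET is at most $\eps$ less safe.
\item \textbf{The price of task-wise optimality.} With an optimal expert, BET nearly solves the new constrained task. The Slater margin $\zeta$ enters through an additive term $\widetilde O(d/(\eps\zeta))$, which is necessary (Theorem~\ref{thm:slater}).
\item \textbf{A limit of set recovery.} There are classes of $q$ costs on which BET needs $O(\log q)$ demonstrations from a safe expert, while every method that selects a subset of the class and plans under it needs $\Omega(q)$ (Theorem~\ref{thm:set}).
\end{enumerate}
These results are statistical. BET is not computationally efficient in general, and Section~\ref{sec:discussion} gives an obstacle to making it so.

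\section{Related Work}
\textbf{Feasible sets.} The set-recovery approach of \citet{yue} follows work on feasible reward sets \citep{metelli21,lindner22,metelli23}. The bounds in this line grow with the number of states, and \citet{lazzati} show that linear structure does not remove this dependence. Our target is behavior on new tasks, so our bounds concern a different quantity from theirs.

\textbf{Transfer of constraints.} The closest work is that of \citet{kim}, who study constraint learning from independently drawn tasks with shared dynamics. Their bound is logarithmic in the size of a finite class and controls the \emph{signed} cost difference averaged over tasks, so violations can cancel against slack. \citet{lindner24} obtain exact safety for linear costs, even with unknown rewards, by staying in the convex hull of the demonstrated feature expectations. They need accurate feature expectations for every demonstration, and their optimality bound scales with the number of vertices of the safe polytope, which can be exponential in the dimension. We allow a small violation, forbid cancellation, and use one trajectory per task. More recently, \citet{zhang} learn constraints without unsafe exploration from locally optimal demonstrations, \citet{slutzky} show that imitating a safe teacher can generalize poorly across tasks, and \citet{villin} study the transfer of rewards across dynamics.

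\textbf{Techniques.} Matching an expert on every reward in a finite class by multiplicative weights is due to \citet{syed}; \citet{joshi} give a one-pass contextual version. Those criteria are linear in the policy. Playing against a weighted sum of convex criteria goes back to \citet{blackwell}; see \citet{lee} and the betting estimator of \citet{appel}. We also use covers built from a separate sample \citep[see][]{hopkins}, leave-one-out prediction \citep{hlw}, and the forward and reverse martingale argument of \citet{adenali}. Our counting lemma is in the style of \citet{alon}. The additional idea in BET is to let each weight stand for a whole cell of costs and to play the game on a shrinking batch of tasks. This lets a sequential update work for classes that are only known to be learnable from independent samples.

\section{Preliminaries}
\textbf{Notation.} We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. Let $\Z=\mathcal S\times\mathcal A$ be a possibly infinite set of state-action pairs. Constants in $O$, $\Omega$ and $\Theta$ are absolute, and a tilde hides logarithms.

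\textbf{Tasks.} A task $x$ is a finite episodic constrained MDP whose cost is hidden. The learner sees its horizon $H$, the states and actions available at each step, weights $\omega_1,\dots,\omega_H\ge0$ with sum one, a reward $r=r_x:\Z\to[0,1]$, and a budget $b_x\in[0,1]$. All of these may vary with $x$, and their sizes are unbounded. For a trajectory $\tau$ and a function $u$ on $\Z$, put $u(\tau)=\sum_h\omega_hu(s_h,a_h)$. Equal weights give normalized episodic returns. Geometric weights give normalized discounted returns, up to a truncation error that can be made arbitrarily small.

\textbf{Policies and values.} A policy for a task is a mixture of deterministic, time-dependent Markov policies. This includes all randomized Markov policies. A trajectory has probability $P_x(\tau)\pi(\tau)$, where $P_x(\tau)$ is the product of its initial and transition probabilities, and $\pi(\tau)$ is the weight of the deterministic policies that agree with it. Let $J_u(x,\pi)=\E\,u(\tau)$. A \emph{model} $M$ assigns dynamics $M_x$ to each task, and $J^M_u$ denotes values under $M$. A \emph{strategy} $\pi=(\pi_x)$ assigns a policy to each task.

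\textbf{Demonstrations.} Tasks follow an unknown discrete distribution $\D$, and the expert follows an unknown strategy $\pi^E$. A demonstration is a pair $z=(x,\tau)$, where $x\sim\D$ and $\tau$ is one trajectory of $\pi^E_x$. Demonstrations are independent. Costs are never observed.

\textbf{Cost classes.} The learner knows a class $\C$ of functions $c:\Z\to[0,1]$. Let $\mathcal N(\eta)$ be the supremum, over finitely supported distributions $\mu$ on $\Z$, of the smallest size of an $\eta$-cover of $\C$ in $L_1(\mu)$ with centers in $\C$.

Points $y_1,\dots,y_k\in\Z$ are \emph{$\gamma$-shattered} if there are thresholds $t_i$ such that each $\sigma\in\{\pm1\}^k$ has some $c\in\C$ with $\sigma_i(c(y_i)-t_i)\ge\gamma$ for all $i$. The largest such $k$ is $\fat_\gamma(\C)$, and $d=\sup_{\gamma>0}\fat_\gamma(\C)$ is the pseudo-dimension. We use the bounds of \citet{haussler} and \citet{mv}: for $0<\eta<1$ and absolute constants $C_1,c_1>0$,
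\begin{equation}\label{eq:cover}
\mathcal N(\eta)\le e(d+1)(2e/\eta)^d,\qquad
\log\mathcal N(\eta)\le C_1\fat_{c_1\eta}(\C)\log(2/\eta).
\end{equation}

\section{Learning Transferable Constraints}
This section defines successful transfer and shows that set recovery can be a very inefficient way to achieve it. Proofs of the lemmas and theorems are in Appendix~\ref{app}.

\subsection{Safety on New Tasks}\label{sec:criterion}
Let $v_c(x,\pi)=(J_c(x,\pi)-b_x)_+$. For a strategy $\pi$ and $x\sim\D$, define
\begin{align*}
\Viol_c(\pi)&=\E_x\,v_c(x,\pi_x),\\
\Gap(\pi)&=\E_x\big[J_r(x,\pi^E_x)-J_r(x,\pi_x)\big],\\
\Reg(\pi)&=\E_x\big(J_r(x,\pi^E_x)-J_r(x,\pi_x)\big)_+ .
\end{align*}
If $\Viol_c(\pi)\le\eps$, a new task overruns its budget by more than $t$ with probability at most $\eps/t$.

The expert is \emph{safe} for $c$ if $\Viol_c(\pi^E)=0$. It is \emph{optimal} if, on each task in the support of $\D$, it also maximizes reward subject to the budget. The tasks have \emph{Slater margin} $\zeta$ if each of them has a policy with $J_c\le b_x-\zeta$.

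\begin{definition}[Transfer Criterion]\label{def:correct}
A learner maps $n$ demonstrations to a strategy $\widehat\pi$. It is \emph{$(\eps,\delta,n)$-correct} if, for every $\D$, every $c\in\C$ and every expert safe for $c$, with probability at least $1-\delta$,
\[
\Viol_c(\widehat\pi)\le\eps\quad\text{and}\quad\Gap(\widehat\pi)\le\eps .
\]
Let $n^*(\eps,\delta)$ be the least $n$ for which such a learner exists. Define $n^*_\zeta(\eps,\delta)$ in the same way with $\Reg$ in place of $\Gap$, over instances with an optimal expert and Slater margin $\zeta$.
\end{definition}

Violation cannot in general be estimated from demonstrations. Take budget $1/2$, two actions of costs $0$ and $1$, and a uniform distribution on very many tasks. One expert tosses a fair coin in every episode and has violation $0$. Another fixes a random action for each task and has violation about $1/4$. Their data have the same law until a task repeats.

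\subsection{Limits of Set Recovery}
A \emph{set-recovery learner} uses the data to choose $\widehat\C\subseteq\C$. On each new task it maximizes reward subject to $J_c\le b_x$ for all $c\in\widehat\C$. The set may be a single estimate, all feasible costs, or anything else.

\begin{theorem}[Exponential Cost of Set Recovery]\label{thm:set}
For each $q\ge10$, there are a class of $q$ costs and a distribution over one-step tasks with the following property. For every set-recovery learner with $n\le q/10$ demonstrations, there are a cost $c\in\C$ and a safe expert such that, with probability at least $2/5$, either $\Viol_c(\widehat\pi)=1$ or $\Gap(\widehat\pi)>1/5$.
\end{theorem}

Intuitively, a small set leaves a loophole for the planner, and a large set forbids useful work. Theorem~\ref{thm:upper} shows that $O(\log q)$ demonstrations suffice for the same problem at any constant accuracy and confidence.

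\subsection{Knowledge of the Dynamics}
Fix $\eps,\zeta\in(0,1]$, and put $\eta=\eps\zeta$ and $\kappa=\eps\min\{\eps,\zeta\}/2$. We take $\zeta=1$ unless a bound on $\Reg$ is wanted.

\begin{assumption}\label{ass:model}
The learner has a finite family $\M$ of models, fixed independently of the demonstrations, and one of the following holds.
\begin{itemize}
\item[(O)] \emph{Offline case.} Some unknown $M^*\in\M$ satisfies $P_x(\tau)\le e^{\kappa}M^*_x(\tau)$ for all $x,\tau$.
\item[(E)] \emph{Explored case.} $\M=\{M^*\}$, and
\begin{equation}\label{eq:model}
|J_u^{M^*}(x,\pi)-J_u(x,\pi)|\le\eta\quad\text{for all }x,\ \pi\text{ and }u:\Z\to[-1,1].
\end{equation}
\end{itemize}
\end{assumption}

Case (O) includes known dynamics and any family containing the true model. It also implies \eqref{eq:model}, because the two trajectory laws are within total variation distance $1-e^{-\kappa}\le\eta/2$. Case (E) is the type of guarantee that reward-free exploration of a shared environment provides \citep{jin}.

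\section{Sample-Efficient Transfer for ICRL}
BET divides the cost class into cells. It then tries to do as well as the expert on finitely many convex criteria built from the cells.

\subsection{Transfer via Batch Equilibria}
\textbf{Cells.} Let $N=\mathcal N(\eta)$. Set aside a sample $S_0$ of $2n$ demonstrations. Let $\mu$ be their empirical occupancy, so that $\mu(u)$ is the average of $u(\tau)$ over $S_0$. Choose an $\eta$-cover in $L_1(\mu)$ of size at most $N$, and assign each cost to a nearest center. This partitions $\C$ into cells $\C_j$ of diameter at most $2\eta$.

Costs in one cell agree only on average over the expert's behavior. On any particular task, some member of the cell may forbid everything useful. We therefore take the worst cost in a cell \emph{after} averaging over a batch of tasks.

\textbf{Criteria.} For a finitely supported distribution $U$ on tasks, a model $M\in\M$ and a cell $\C_j$, define
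\begin{align*}
\Phi_0^M(\pi)&=-\E_{x\sim U}J_r^M(x,\pi_x),\\
\Phi_j^M(\pi)&=\sup_{c\in\C_j}\E_{x\sim U}\big(J_c^M(x,\pi_x)-b_x\big)_+,\\
\Psi_j^M(\pi)&=\sup_{\pi'}\Big\{\E_{x\sim U}\big(J_r^M(x,\pi'_x)-J_r^M(x,\pi_x)\big)_+-\Phi_j^M(\pi')/\zeta\Big\}.
\end{align*}
These measure lost reward, violation, and regret against nearly safe competitors. List them as $\Gamma_i$, $i\in I$, where $|I|\le3N|\M|$, and let $M_i$ be the model used by $\Gamma_i$.

Write $\E_{U,M,\pi}$ for expectation over $x\sim U$ and a trajectory of $\pi_x$ in $M_x$. Each criterion is a supremum of expectations $\E_{U,M,\pi}f$. With $\theta$ ranging over $\{0,1\}$-valued functions of the task, the three families of functions $f(x,\tau)$ are
\[
-r_x(\tau),\qquad \theta(x)\big(c(\tau)-b_x\big),\qquad a(\theta,\pi')-\theta(x)r_x(\tau),
\]
where $a(\theta,\pi')=\E_{x\sim U}[\theta(x)J_r^M(x,\pi'_x)]-\Phi^M_j(\pi')/\zeta$ is a constant. Let $F_i$ be the closed convex hull of the relevant family. The batch has finitely many trajectories, so $F_i$ is compact and
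\[
\Gamma_i(\pi)=\max_{f\in F_i}\E_{U,M_i,\pi}f .
\]
Every $f\in F_i$ satisfies $\max f-\min f\le2$ and has the form $\beta(x)+u_x(\tau)$ with $|u_x|\le1$.

\textbf{Game.} Given weights $w_i\ge0$, consider
\begin{equation}\label{eq:game}
\min_\pi\ \max_{(f_i)\in\prod_iF_i}\ \sum_{i\in I}w_i\,\E_{U,M_i,\pi}f_i ,
\end{equation}
where $\pi$ ranges over strategies on the support of $U$. The payoff is bilinear on compact convex subsets of finite-dimensional spaces, so a saddle point exists. Given the cells, fix a rule that selects one as a function of $(w,U)$. In particular, the rule does not see the order of the tasks in the batch.

\begin{algorithm}[ht]
\caption{Batch Equilibrium Transfer (BET)}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $\C,\M,\eps,\zeta$, the sample $S_0$, and further demonstrations $z_1,\dots,z_{3n}$.
\STATE Build the cells from $S_0$.
\STATE \textbf{Subroutine} \textsc{Pass}, on tasks $x_1,\dots,x_{2n}$ whose trajectories are read one at a time:
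\STATE Set $w_{1,i}=1$ for all $i\in I$.
\FOR{$t=1,\dots,n$}
\STATE Let $U_t$ be the empirical distribution of $x_t,\dots,x_{2n}$.
\STATE Compute the saddle point $(\pi_t,(f_{t,i}))$ of \eqref{eq:game} for $(w_t,U_t)$. Propose $\pi_{t,x_t}$ for task $x_t$.
\STATE Define $g_{t,i}=\E_{U_t,M_i,\pi_t}f_{t,i}-f_{t,i}$, and read $\tau_t$.
\STATE Set $w_{t+1,i}=w_{t,i}\,\big(1+\tfrac\eps4g_{t,i}(x_t,\tau_t)\big)\,(M_i)_{x_t}(\tau_t)$. In case (E), omit the last factor.
\ENDFOR
\STATE \textbf{Policy $\widehat\pi_x$ for a new task $x$:}
\STATE Draw $m\in\{2n,\dots,3n-1\}$ and $T\in[n]$ independently and uniformly.
\STATE Draw a uniform ordered list of $2n-1$ of $z_1,\dots,z_m$ without replacement. Insert $x$ at position $T$.
\STATE Run \textsc{Pass} on this list until its proposal at step $T$, and follow that proposal.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, a criterion gains weight when the demonstration scores better on its function $f_{t,i}$ than the learner does. No trajectory is needed for the new task, because the run stops before reading it.

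\subsection{Sample Complexity}
Throughout this subsection, Assumption~\ref{ass:model} holds and
\begin{equation}\label{eq:n}
n\ \ge\ \frac{4\log(3N|\M|/\delta)}{\eps^2}+\frac{\log(N/\delta)}{\eps\zeta},\qquad N=\mathcal N(\eps\zeta).
\end{equation}
Put $\lambda=n\min\{\eps,\zeta\}$. For a random variable $Y$ and $k>0$, write
\[
Y\preceq k\quad\text{if}\quad\E\,e^{\lambda Y/k}\le e^{\lambda\eps}.
\]
By Markov's inequality and \eqref{eq:n}, this implies $\Pr(Y>2k\eps)\le\delta$.

In the next three lemmas, \textsc{Pass} runs on $2n$ independent demonstrations that are independent of $S_0$. We fix $c\in\C$, let $\C_j$ be its cell, and write $\Gamma_{t,i}$ for the criteria on $U_t$.

\begin{lemma}[Cell Width]\label{lem:width}
Let $W=\sup_{c'\in\C_j}\frac1{2n}\sum_{t=1}^{2n}J_{|c'-c|}(x_t,\pi^E_{x_t})$. Then $W/\zeta\preceq10$.
\end{lemma}

\begin{lemma}[Matching the Expert]\label{lem:match}
For any index $i$ determined by $S_0$ with $M_i=M^*$,
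\[
\frac1n\sum_{t=1}^n\big[\Gamma_{t,i}(\pi_t)-\Gamma_{t,i}(\pi^E)\big]\preceq6 .
\]
\end{lemma}

The learner never evaluates $\Gamma_{t,i}(\pi^E)$. It is enough that $\pi^E$ is one of the strategies available in \eqref{eq:game}. We next pass from the criteria to three losses:
\begin{align*}
\ell_{\rm a}(x,\pi)&=v_c(x,\pi)-v_c(x,\pi^E_x),\\
\ell_{\rm b}(x,\pi)&=J_r(x,\pi^E_x)-J_r(x,\pi),\qquad \ell_{\rm c}=(\ell_{\rm b})_+ .
\end{align*}

\begin{lemma}[Error Propagation]\label{lem:loss}
Let $L=\frac1n\sum_{t=1}^n\ell(x_t,\pi_{t,x_t})$. Then $L\preceq33$ for $\ell=\ell_{\rm a}$ and for $\ell=\ell_{\rm b}$. The same holds for $\ell=\ell_{\rm c}$ if the expert is optimal for $c$ and the tasks have Slater margin $\zeta$.
\end{lemma}

\begin{theorem}[Sample Complexity of BET]\label{thm:upper}
Suppose Assumption~\ref{ass:model} and \eqref{eq:n} hold, and give BET $5n$ demonstrations. For every task distribution, every expert and every $c\in\C$, each of the following holds with probability at least $1-\delta$.
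\begin{itemize}
\item[(a)] $\Viol_c(\widehat\pi)\le\Viol_c(\pi^E)+70\eps$.
\item[(b)] $\Gap(\widehat\pi)\le70\eps$.
\item[(c)] $\Reg(\widehat\pi)\le70\eps$, provided the expert is optimal for $c$ and the tasks have Slater margin $\zeta$.
\end{itemize}
\end{theorem}

Parts (a) and (b) need no margin and can be used with $\zeta=1$. For example, costs that are linear in $d$ features need $\widetilde O(d/\eps^2)$ demonstrations when the dynamics are known or have been explored. Since $\widehat\pi$ does not depend on $c$, the theorem also covers several constraints at once.

\begin{corollary}[Many Constraints]\label{cor:many}
Let $\C$ have pseudo-dimension $d\ge1$, let $\M$ contain the true model, and let the expert be safe for $c_1,\dots,c_k\in\C$. Then
\[
O\big(\eps^{-2}(d\log(2/\eps)+\log(k|\M|/\delta))\big)
\]
demonstrations give $\Gap(\widehat\pi)\le\eps$ and $\max_l\Viol_{c_l}(\widehat\pi)\le\eps$ with probability at least $1-\delta$.
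\end{corollary}
This follows from \eqref{eq:cover} and a union bound.

\section{Lower Bounds}
We call $\C$ \emph{anchored} if there are two states where every $c\in\C$ equals $0$ and one state where every $c\in\C$ equals $1$, for all actions. We assume there are at least two actions. Adjoining such states to a class changes neither its dimensions nor its covering numbers.

In this section $\eps\le10^{-4}$ and $\delta\le10^{-2}$. All lower bounds hold even for optimal experts, two-step tasks and a known task distribution.

\begin{theorem}[Characterization]\label{thm:every}
Let $\C$ be any anchored class with $\fat_{360\eps}(\C)\ge1$, and let the dynamics be known. For absolute constants $c_0,C_0>0$,
\[
\frac{c_0}{\eps^2}\left(\frac{\fat_{360\eps}(\C)}{(\log\log(1/\eps))^2}+\log\frac1\delta\right)
\le n^*(\eps,\delta)\le
\frac{C_0}{\eps^2}\left(\fat_{c_0\eps}(\C)\log\frac1\eps+\log\frac1\delta\right).
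\]
Consequently, an anchored class admits transfer at every accuracy if and only if $\fat_\gamma(\C)<\infty$ for all $\gamma>0$.
\end{theorem}

The factor $\log(1/\eps)$ in the upper bound cannot be removed in general.

\begin{theorem}[Exact Minimax Rate]\label{thm:minimax}
Let $d,K\ge1$. In the worst case over classes of pseudo-dimension at most $d$ and families of at most $K$ models containing the true one,
\[
n^*(\eps,\delta)=\Theta\left(\frac{d\log(1/\eps)+\log K+\log(1/\delta)}{\eps^2}\right).
\]
\end{theorem}

This also identifies the role of exploration. An accurate model, as in case (E), removes the $\log K$ term. No amount of exploration removes the other two, since their lower bounds hold with known dynamics.

\begin{theorem}[Task-Wise Optimality]\label{thm:slater}
Let $d\ge1$ and $\zeta\le1/10$. In the worst case over classes of pseudo-dimension at most $d$, with known dynamics,
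\[
c_0\left(\frac{d\log(1/\eps)}{\eps^2}+\frac d{\eps\zeta}\right)
\le n^*_\zeta(\eps,\delta)\le
C_0\left(d\log\frac1{\eps\zeta}+\log\frac1\delta\right)\left(\frac1{\eps^2}+\frac1{\eps\zeta}\right).
\]
\end{theorem}

Thus a margin $\zeta\ge\eps$ costs only a constant factor. For smaller margins, the expert may finance a rewarding action through a saving made in a rarely visited state, and the learner has to see that saving.

\section{Conclusions}
\textbf{Summary.} A constraint can be carried to new tasks from one unlabeled trajectory per training task exactly when its class has finite fat-shattering dimension at all scales. We found the minimax rate for classes of finite pseudo-dimension, the additional cost of unknown dynamics, and, up to a logarithm, the cost of task-wise optimality. Attaining these rates can require a learner that does not commit to a set of costs.

\textbf{Limitations and Future Work.} The guarantees allow a small violation and concern new tasks drawn from the training distribution. Each task is finite. The bounds therefore apply to any discretization of a continuous problem, at any resolution, but we do not treat continuous trajectory spaces directly. Theorem~\ref{thm:upper} holds for each fixed cost, and we do not claim a single event on which it holds for all of an infinite class. The minimax lower bounds use positive budgets, and the special case of zero budgets may admit faster rates.

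\section{Discussions}\label{sec:discussion}
\textbf{Learning without Exploration.} Suppose the tasks share unknown stationary dynamics on $S$ states and $A$ actions, with horizon $H$. Round each initial and transition probability up to a multiple of $\kappa/(SH)$ and renormalize. Each normalizing constant is at most $1+\kappa/H$, so the resulting models satisfy (O), with $\log|\M|=O(S^2A\log(SH/\kappa))$. Hence $\widetilde O(S^2A/\eps^2)$ demonstrations suffice for arbitrary tabular costs. The learner takes no action during training, and so violates no constraint there.

\textbf{Computation.} A polynomial-time learner meeting Definition~\ref{def:correct} for linear costs would learn DNF formulas in polynomial time, which is a long-standing open problem. The reduction follows an idea from reliable learning \citep{kkm}. A one-step task $u\in\{0,1\}^p$ has budget $1/2$ and actions \emph{go} and \emph{stop}, with rewards $1$ and $0$. For a conjunction $T$, let stopping cost $1/2$ and going cost $\frac12+\frac1{2p}(1-m_T(u))$, where $m_T(u)$ counts the literals of $T$ that $u$ falsifies. These costs are linear in $p+2$ features. An expert who stops exactly when a $k$-term DNF $\varphi$ is true is safe for every term. If the learner goes with probability $q(u)$, correctness for all $k$ terms gives $\E[q\varphi]\le2pk\eps$ and $\E q\ge\Pr(\varphi=0)-\eps$. Predicting $\varphi(u)=0$ with probability $q(u)$ then has error $2\E[q\varphi]+\Pr(\varphi=0)-\E q\le(4pk+1)\eps$.

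\appendix
\section{Proofs of Theoretical Results}\label{app}
We use three rules for the relation $\preceq$.
\begin{itemize}
\item[(R1)] If $Y\le k\eps$, or if $Y\le Y'$ and $Y'\preceq k$, then $Y\preceq k$.
\item[(R2)] If $Y\preceq k$ and $Y'\preceq k'$, then $Y+Y'\preceq k+k'$. An average of variables that are each $\preceq k$ is $\preceq k$. Both statements follow from convexity of the exponential and need no independence.
\item[(R3)] Let $Y$ be the average of $n$ martingale differences, each conditionally confined to an interval of length $2$. Then $Y\preceq1$, because Hoeffding's lemma gives $\E e^{\lambda Y}\le e^{\lambda^2/(2n)}\le e^{\lambda\eps}$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:set}}
\begin{proof}
Tasks $y\in[q]$ are uniform, and task $y$ has the single state $y$ and budget $0$. The costs are $c_1,\dots,c_q$. There are three kinds of actions:
\begin{itemize}
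\item \emph{idle}, with reward $0$ and cost $0$;
\item \emph{work}, with reward $1/2$ and cost $\mathbf 1\{y=h\}$ under $c_h$;
\item a \emph{shortcut} for each $B\subseteq[q]$ with $|B|\le q/2$, with reward $1-|B|/(2q)$ and cost $\mathbf 1\{h\notin B\}$ under $c_h$.
\end{itemize}
Draw the true index $h$ uniformly. The expert idles on task $h$ and works elsewhere. It is safe and earns $(1-1/q)/2$.

Let $\widehat\C=\{c_l:l\in T\}$. If $|T|>q/2$, all shortcuts are forbidden and work is allowed only outside $T$. Then $\Gap>\frac14-\frac1{2q}\ge\frac15$. If $|T|\le q/2$, the unique best permitted action is the shortcut $B=T$, which has violation $1$ unless $h\in T$.

Success therefore requires $h\in T$ and $|T|\le q/2$. Task $h$ is sampled with probability at most $1/10$. Otherwise the data coincide with those of an expert who always works. The output on those data is independent of $h$, so it meets both requirements with probability at most $1/2$. The success probability is at most $3/5$ on average over $h$, and hence for some $h$.
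\end{proof}

\subsection{Proof of Lemma~\ref{lem:width}}
\begin{proof}
Let $\mu'$ be the empirical occupancy of the $2n$ demonstrations given to \textsc{Pass}, including the trajectories it does not read. Put
\[
G=\sup_{c'\in\C}\big[\mu'(|c'-c|)-2\mu(|c'-c|)\big].
\]
Pair these demonstrations with those in $S_0$ and swap each pair with probability $1/2$, independently. This preserves the law of $G$.

Condition on the unordered pairs. The measure $(\mu+\mu')/2$ does not depend on the swaps, so we can fix an $\eta$-cover for it of size at most $N$. Replacing $c'$ by its center changes the bracket by at most $4\eta$. For a fixed center, let $a,b\in[0,1]$ be the two values of $|c'-c|(\tau)$ in one pair. Then
\[
\tfrac12\big(e^{(a-2b)/4}+e^{(b-2a)/4}\big)
=e^{-(a+b)/8}\cosh\tfrac{3(a-b)}8
\le e^{-(a+b)/8+9(a-b)^2/128}\le1,
\]
since $(a-b)^2\le a+b$. Multiplying over the $2n$ pairs and summing over centers gives $\E e^{nG/2}\le Ne^{2n\eta}$.

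Every $c'\in\C_j$ has $\mu(|c'-c|)\le2\eta$, and so $\mu'(|c'-c|)\le G+4\eta$. Taking conditional expectations gives $W\le4\eta+\E[G\mid S_0,x_1,\dots,x_{2n}]$. By Jensen's inequality and $\log N\le n\eta$,
\[
\E e^{nW/2}\le Ne^{4n\eta}\le e^{5n\eta}.
\]
Apply Jensen's inequality once more with the power $\lambda/(5n\zeta)\le1$. This yields $\E e^{\lambda W/(10\zeta)}\le e^{\lambda\eta/\zeta}=e^{\lambda\eps}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:match}}
\begin{proof}
Condition on $S_0$. Let $\mathcal F_t$ be generated by the first $t-1$ demonstrations and $U_t$. These form a filtration, since $U_t$ is determined by $x_t$ and $U_{t+1}$. The weights and saddle point at step $t$ are $\mathcal F_t$-measurable. By exchangeability, given $\mathcal F_t$, the task $x_t$ has law $U_t$, and $\tau_t$ is a trajectory of $\pi^E_{x_t}$ under the true dynamics.

We have $|g_{t,l}|\le2$, so the factors $1+\frac\eps4g_{t,l}$ are positive. Since $\pi_t$ is a best response to $(f_{t,l})$ and $\pi^E$ is an available strategy,
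\begin{equation}\label{eq:saddle}
\sum_{l\in I}w_{t,l}\,\E_{U_t,M_l,\pi^E}\,g_{t,l}\le0 .
\end{equation}
Write $g_t=g_{t,i}(x_t,\tau_t)$. We claim that
\begin{equation}\label{eq:wealth}
\E\prod_{t=1}^n\big(1+\tfrac\eps4g_t\big)\le|I|\,e^{n\eps^2/2}.
\end{equation}

\emph{Case (O).} Let $V_t=\sum_lw_{t,l}\big/\prod_{s<t}P_{x_s}(\tau_s)$. The policy factor in a trajectory probability is the same under every model. Hence
\[
\E\left[\frac{(M_l)_{x_t}(\tau_t)}{P_{x_t}(\tau_t)}\big(1+\tfrac\eps4g_{t,l}(x_t,\tau_t)\big)\,\middle|\,\mathcal F_t\right]
\le1+\tfrac\eps4\,\E_{U_t,M_l,\pi^E}\,g_{t,l},
\]
where the inequality accounts for trajectories with $P_x(\tau)=0$. By \eqref{eq:saddle}, $V_t$ is a supermartingale with $V_1=|I|$. Since $M_i=M^*$, we have $V_{n+1}\ge e^{-n\kappa}\prod_t(1+\frac\eps4g_t)$. As $\kappa\le\eps^2/2$, this gives \eqref{eq:wealth}.

\emph{Case (E).} By \eqref{eq:model} and the form of $f_{t,l}$, replacing $M^*$ by the true dynamics changes the expectation of $g_{t,l}$ by at most $\eta$. By \eqref{eq:saddle}, the expected total weight grows by a factor of at most $1+\eps\eta/4$ per step. This again gives \eqref{eq:wealth}.

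Now use $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, together with $\log|I|\le n\eps^2/4$. We obtain
\[
\E\exp\Big(\frac\eps4\sum_tg_t\Big)\le|I|\,e^{n\eps^2/2+n\eps^2/4}\le e^{n\eps^2}.
\]
Jensen's inequality with the power $\lambda/(n\eps)\le1$ shows that $\frac1n\sum_tg_t\preceq4$. By (R2) and (R3), $\frac1n\sum_t\E[g_t\mid\mathcal F_t]\preceq5$.

In both cases $w_{t,i}>0$ almost surely. Thus $f_{t,i}$ is a best response to $\pi_t$, that is, $\E_{U_t,M^*,\pi_t}f_{t,i}=\Gamma_{t,i}(\pi_t)$. By \eqref{eq:model},
\[
\E[g_t\mid\mathcal F_t]\ge\Gamma_{t,i}(\pi_t)-\E_{U_t,M^*,\pi^E}f_{t,i}-\eta
\ge\Gamma_{t,i}(\pi_t)-\Gamma_{t,i}(\pi^E)-\eta .
\]
Since $\eta\le\eps$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:loss}}
\begin{proof}
Fix $t$. Write $\Phi_0,\Phi_j,\Psi_j$ for the criteria of $M^*$ on $U_t$, and put $\bar v(\pi)=\E_{x\sim U_t}v_c(x,\pi_x)$. The batch $U_t$ contains at least half of the $2n$ tasks. By \eqref{eq:model} and the definition of $W$,
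\begin{equation}\label{eq:phi}
\Phi_j(\pi)\ge\bar v(\pi)-\eta\ \text{ for all }\pi,\qquad
\Phi_j(\pi^E)\le\bar v(\pi^E)+\eta+2W .
\end{equation}
We show that each loss has a criterion $\Gamma$ with
\begin{equation}\label{eq:lossgap}
\E_{x\sim U_t}\ell(x,\pi_{t,x})\le\Gamma(\pi_t)-\Gamma(\pi^E)+6\eps+2W/\zeta .
\end{equation}
For $\ell_{\rm a}$, take $\Gamma=\Phi_j$ and use \eqref{eq:phi}. For $\ell_{\rm b}$, take $\Gamma=\Phi_0$ and use \eqref{eq:model}.

For $\ell_{\rm c}$, take $\Gamma=\Psi_j$. Suppose a policy $\pi$ has violation $v$ on task $x$. Mix it with a policy of cost at most $b_x-\zeta$, giving the latter weight $v/(v+\zeta)$. The mixture is feasible and loses at most $v/\zeta$ in reward. Since the expert is optimal,
\[
\big(J_r(x,\pi)-J_r(x,\pi^E_x)\big)_+\le v_c(x,\pi)/\zeta .
\]
Together with \eqref{eq:model} and \eqref{eq:phi}, this gives $\Psi_j(\pi^E)\le2\eta+\eta/\zeta$. On the other hand, choosing $\pi'=\pi^E$ and using $\bar v(\pi^E)=0$ gives
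\[
\Psi_j(\pi_t)\ge\E_{x\sim U_t}\ell_{\rm c}(x,\pi_{t,x})-2\eta-(\eta+2W)/\zeta .
\]
Subtracting proves \eqref{eq:lossgap}, because $4\eta+2\eta/\zeta\le6\eps$.

The left side of \eqref{eq:lossgap} is $\E[\ell(x_t,\pi_{t,x_t})\mid S_0,\mathcal F_t]$, and $|\ell|\le1$. Average over $t$ and apply (R1)--(R3) with Lemmas~\ref{lem:width} and~\ref{lem:match}. This gives $L\preceq1+6+6+20=33$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $\ell$ be the relevant loss. For a fixed $m$ in Algorithm~\ref{alg}, let $a_m(x)$ be the loss of the proposal for $x$, averaged over $T$ and the ordered list. This is a symmetric function of $z_1,\dots,z_m$. Each loss is convex in the policy, so
\[
R:=\E_x\ell(x,\widehat\pi_x)\le\frac1n\sum_{m=2n}^{3n-1}\E_xa_m(x).
\]
Let $Y_m=a_m(x_{m+1})$, where $x_{m+1}$ is the task of $z_{m+1}$. Let $\mathcal G_m$ be generated by $S_0$, the multiset $\{z_1,\dots,z_m\}$, and $z_{m+1},\dots,z_{3n}$. Put $\bar Y_m=\E[Y_m\mid\mathcal G_{m+1}]$ and decompose
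\[
\E_xa_m(x)=\big(\E_xa_m(x)-Y_m\big)+\big(Y_m-\bar Y_m\big)+\bar Y_m .
\]
The first terms are martingale differences as $m$ increases. The second terms are martingale differences as $m$ decreases, because $\mathcal G_{m+1}\subseteq\mathcal G_m$ and $Y_m$ is $\mathcal G_m$-measurable. By (R3), each of the two averages is $\preceq1$.

Given $\mathcal G_{m+1}$, the last of the first $m+1$ demonstrations is uniform among them. Inserting it at position $T$ in a uniform ordered list of $2n-1$ of the others produces a uniform ordered list of $2n$, independent of $T$. Hence $\bar Y_m$ is the average of $L$ over all ordered lists of $2n$ distinct indices from $[m+1]$. Each fixed list consists of independent demonstrations. Lemma~\ref{lem:loss} and (R2) therefore give $\bar Y_m\preceq33$.

Thus $R\preceq35$, and $\Pr(R>70\eps)\le\delta$. The three choices of $\ell$ give (a), (b) and (c).
\end{proof}

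\subsection{A Two-Action Construction}
Put $\Delta=180\eps\le0.018$. Consider $k$ equally likely two-step tasks with weights $\omega=(0,1)$ and budget $1/4$. In task $i$, the action \emph{stop} leads to a state of cost $0$ and reward $0$. The action \emph{go} leads to a random terminal pair of reward $1$, whose expected cost is $m_i$. Each terminal state has one available action. Equal weights $(1/2,1/2)$, with zero cost and reward at the first step and a halved budget, would change only the constants.

\begin{lemma}\label{lem:gadget}
Suppose that for each $\sigma\in\{\pm1\}^k$ there is an instance of this form with
\[
\sigma_i(m_i-\tfrac12)\in[\Delta,3\Delta]\quad\text{for all }i.
\]
Suppose also that the law of the outcome of \emph{go} either does not depend on $\sigma$, or is a coin of bias $\frac12+\sigma_i\Delta$ on two fixed states. Then any learner that is $(\eps,\delta,n)$-correct on these instances, with optimal experts, has $n=\Omega((k+\log(1/\delta))/\eps^2)$.
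\end{lemma}
\begin{proof}
The optimal expert goes with probability $p_i=1/(4m_i)$. Since $m_i\in[\frac14,\frac34]$, we have $\sigma_i(\frac12-p_i)\in[\Delta/2,6\Delta]$. If the learner goes with probability $q_i$, its violation on task $i$ is $m_i(q_i-p_i)_+\ge\frac14(q_i-p_i)_+$. On the event of success,
\[
\frac1k\sum_i|q_i-p_i|=\frac2k\sum_i(q_i-p_i)_++\frac1k\sum_i(p_i-q_i)\le8\eps+\eps .
\]
Estimate $\sigma_i$ by the sign of $\frac12-q_i$. An error forces $|q_i-p_i|\ge90\eps$, so on success at most $k/10$ signs are wrong.

Let $\sigma$ be uniform. The expected fraction of wrong signs is at most $1/5$. By independence of the signs and Fano's inequality, the mutual information between $\sigma$ and the data is at least $k(\log2-\mathsf h(1/5))\ge k/6$, where $\mathsf h$ is the binary entropy in nats.

For an upper bound, compare one demonstration with the law in which the action is a fair coin, and in the second case the outcome of \emph{go} is also a fair coin. This law does not depend on $\sigma$. Since $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(\frac12))\le4(p-\frac12)^2$, the divergence is at most $4(6\Delta)^2+4\Delta^2=148\Delta^2$. The mutual information is thus at most $148n\Delta^2$, and $n\ge k/(888\Delta^2)$.

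For the confidence term, use only task $1$ and two instances with opposite $\sigma_1$. Success now determines $\sigma_1$. All the coins involved have biases in $[\frac14,\frac34]$, so the divergence between the two demonstration laws is $O(\Delta^2)$. The Bretagnolle--Huber inequality gives $2\delta\ge\frac12e^{-O(n\Delta^2)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:every}}
Shattering bounds the cost differences from below. Lemma~\ref{lem:gadget} also needs an upper bound, because an optimal expert would reveal a large difference quickly. The following lemma supplies it.

Call an element of $\{\pm1\}\times[L]$ a \emph{signed level}. A \emph{box} is a set $B\subseteq[D]$ together with levels $l_i^+,l_i^-$ for each $i\in B$. A set $V$ of vectors of signed levels \emph{fills} the box if, for every $\sigma\in\{\pm1\}^B$, some vector in $V$ equals $(\sigma_i,l_i^{\sigma_i})$ at all $i\in B$.

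\begin{lemma}\label{lem:box}
Let $D\ge1$, and let $V\subseteq(\{\pm1\}\times[L])^D$ contain one vector for each of the $2^D$ sign patterns. Then $V$ fills a nonempty box with $|B|=\Omega(D/\log^2(2L))$.
\end{lemma}
\begin{proof}
Let $\nu(V)$ count the filled boxes, including the empty one, and put $a=1/\log_2(4L)$. We prove by induction on $D$ that every nonempty $V$ with distinct sign patterns satisfies
\[
\nu(V)\ge\big(|V|(3/4)^D\big)^a .
\]
The case $D=0$ is clear. If one sign occurs in the last coordinate of at least three quarters of the vectors, keep those vectors, delete that coordinate and apply the induction hypothesis.

Otherwise there are subsets $V^+$ and $V^-$, each of size at least $|V|/(4L)$, whose last coordinates are constant and have signs $+$ and $-$. Delete that coordinate from both. A box filled by either set is filled by $V$. A box filled by both extends to a further box, containing coordinate $D$, that is filled by $V$. Therefore
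\[
\nu(V)\ge\nu(V^+)+\nu(V^-)\ge2(4L)^{-a}\big(|V|(3/4)^{D-1}\big)^a .
\]
Since $2(4L)^{-a}=1$, the induction is complete.

For $|V|=2^D$ we get $\nu(V)\ge(3/2)^{aD}>1$. If the largest filled box has size $k\ge1$, then $\nu(V)\le\sum_{j\le k}\binom DjL^{2j}\le(eDL^2/k)^k$. So $y=D/k$ satisfies $y\log\frac32\le\log_2(4L)\log(eL^2y)$, which implies $y=O(\log^2(2L))$.
\end{proof}

\begin{proof}[Final proof of Theorem~\ref{thm:every}]
The upper bound follows from Theorem~\ref{thm:upper}, with parameters $\eps/70$, $\delta/2$ and $\zeta=1$, and from \eqref{eq:cover}.

For the lower bound, let $\gamma=2\Delta=360\eps$. Let $y_1,\dots,y_D$ be $\gamma$-shattered with thresholds $t_i$, and choose one cost for each sign pattern. At coordinate $i$, give that cost the level $l$ for which $|c(y_i)-t_i|\in[2^{l-1}\gamma,2^l\gamma)$. There are $L=O(\log(1/\eps))$ levels. Lemma~\ref{lem:box} gives a filled box of size $k=\Omega(D/(\log\log(1/\eps))^2)$ with $k\ge1$.

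Fix a coordinate $i$ of this box. There are $u,v\ge\gamma$ such that the costs filling the box take values in $[t_i+u,t_i+2u]$ or $[t_i-2v,t_i-v]$, according to their sign $\sigma_i$. Put $t_i'=t_i+(u-v)/2\in[0,1]$ and $a_i=(u+v)/2\ge\gamma$. Then $\sigma_i(c(y_i)-t'_i)\in[a_i,3a_i]$.

Let $\beta_i=\Delta/a_i\le1/2$. In task $i$, let \emph{go} lead to $y_i$ with probability $\beta_i$, to the state of cost $1$ with probability $\frac12-\beta_it'_i$, and otherwise to a state of cost $0$. Let \emph{stop} lead to the other state of cost $0$. Then
\[
m_i=\tfrac12+\beta_i\big(c(y_i)-t_i'\big),
\]
so Lemma~\ref{lem:gadget} applies. If the dimension is infinite, $D$ can be taken arbitrarily large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
\begin{proof}
The upper bound is Corollary~\ref{cor:many} with one cost. It suffices to prove the lower bound for each term separately.

Let $p=\lfloor\log_2(1/(2\Delta))\rfloor=\Theta(\log(1/\eps))$. Besides the anchors, take $d$ blocks of states, each indexed by $\{\pm1\}^p$. A cost in the class equals $1$ on one state of each block and $0$ on the rest of the block. No two states of one block are shattered, so the pseudo-dimension is $d$. The costs are indexed by $\sigma\in\{\pm1\}^{d\times p}$.

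In task $(a,i)\in[d]\times[p]$, let \emph{go} lead with probability $2^p\Delta\le\frac12$ to a uniform state among the $2^{p-1}$ states of block $a$ whose $i$th sign is positive. With probability $\frac12-\Delta$ it leads to the state of cost $1$, and otherwise to a state of cost $0$. Its expected cost is $\frac12+\sigma_{a,i}\Delta$. Lemma~\ref{lem:gadget} with $k=dp$ gives $\Omega((d\log(1/\eps)+\log(1/\delta))/\eps^2)$.

For $K\ge2$, take $k=\lfloor\log_2K\rfloor$ and a single known cost. In model $\sigma\in\{\pm1\}^k$, let \emph{go} in task $i$ reach the state of cost $1$ with probability $\frac12+\sigma_i\Delta$, and a state of cost $0$ otherwise. Lemma~\ref{lem:gadget} gives $\Omega(\eps^{-2}\log K)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slater}}
\begin{proof}
The upper bound follows from parts (a) and (c) of Theorem~\ref{thm:upper} and from \eqref{eq:cover}. The instances in the previous proof have margin $1/4$, and $\Gap\le\Reg$. This gives the first term of the lower bound. It remains to rule out $n\le n_0:=d/(32000\,\eps\zeta)$.

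\emph{Tasks.} Let $k\ge20(n_0+1)^2$ be an integer, and put $\rho=4\zeta\le0.4$ and $u=\zeta/(1-\rho)\le1/6$. All budgets are $1/2$. With probability $1-400\eps$, the task has a single action of cost $0$. Otherwise it is a uniform pair $(a,y)\in[d]\times[k]$, with two steps and weights $(0,1)$. Such a task starts in one of two states.
\begin{itemize}
\item With probability $1-\rho$ it starts in a \emph{main} state. There \emph{stop} leads to $s_a^0$, with reward $0$, and \emph{go} leads to $s_a^1$, with reward $1$.
\item With probability $\rho$ it starts in a \emph{side} state. There is one action for each $B\subseteq[k]$ containing $y$. It leads to $s_{a,B}$, with reward $0$.
\end{itemize}

\emph{Costs.} Each block $a$ is of one of two types, and all costs not listed are zero.
\begin{itemize}
\item In a \emph{plain} block, $c(s_a^0)=0$, $c(s_a^1)=1$, and $c(s_{a,B})=\frac12$ for all $B$.
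\item In a \emph{tight} block with key $B_a\subseteq[k]$, $c(s_a^0)=\frac12-u$, $c(s_a^1)=\frac12+3u$, and $c(s_{a,B})=\frac12\mathbf 1\{B\ne B_a\}$.
\end{itemize}
The pair $(s_a^0,s_a^1)$ takes only two joint values. Two states $s_{a,B}$ never both have cost $0$, and one has cost $0$ only when the block is tight. So no two states of a block are shattered, and the pseudo-dimension is at most $d$.

Let $q$ be the probability of \emph{go}, so that the reward is $(1-\rho)q$. In a plain block, $J_c-\frac12=(1-\rho)(q-\frac12)$, and the expert uses $q=\frac12$. In a tight block, with the cheapest side action,
\[
J_c-\tfrac12=\zeta(4q-1)-2\zeta\,\mathbf 1\{y\in B_a\}.
\]
The expert therefore uses $q=\frac34$ if $y\in B_a$, and $q=\frac14$ otherwise. All tasks have margin at least $\zeta$.

\emph{Indistinguishability.} Choose the types and keys independently and uniformly. Let $E_a$ be the event that no demonstration from block $a$ starts in the side state and no task of that block repeats. Then
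\[
\Pr(E_a^c)\le400\eps\rho n/d+n^2/k\le0.1 .
\]
The bits $\mathbf 1\{y\in B_a\}$ are independent and fair. On $E_a$, the observed actions in block $a$ are therefore independent fair coins under either type, after averaging over the key. The likelihood factors over blocks. So, given data in $E_a$, the two types are equally likely and the bits of unseen tasks remain fair.

Consider an unseen task of block $a$ on which the learner goes with probability $q$. Its conditional expected violation plus regret is at least
\[
(1-\rho)\Big[\tfrac12\big(q-\tfrac12\big)_++\tfrac14\big(\tfrac34-q\big)_+\Big]\ge\frac{0.6}{16}.
\]
At least nine tenths of the tasks in each block are unseen. Hence
\[
\E\big[\Viol_c(\widehat\pi)+\Reg(\widehat\pi)\big]\ge400\eps\cdot0.9\cdot0.9\cdot\frac{0.6}{16}>12\eps .
\]
The sum inside the expectation never exceeds $800\eps$. A correct learner would make its expectation at most $2\eps+800\eps\delta\le10\eps$, a contradiction.
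\end{proof}

\end{document}
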